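# The persistent homology of delay embeddings whose windows contain several atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delay embeddings of signals made of recurring patterns, called atoms, when a window may contain many atoms and the atoms may overlap. The possible windows then form a set whose dimension grows with the window length. For a generic dictionary, we show that this set has the homotopy type of a fixed subcomplex of a torus, with one cell for each set of atoms that can occur simultaneously. For random activations, we determine the distance to measure (DTM) Rips barcode below a fixed scale, up to constant factors that do not depend on the window length. Each cell gives one long bar, whose birth date is an explicit function of the rates of its atoms, and all other early bars are short. We also prove a finite-sample version, with a threshold: the early bars require the number of neighbors in the DTM to be at most of the order of the expected number of silent windows.

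## 1 Introduction

Many time series are sums of shifted copies of a few waveforms, as in convolutional sparse coding (Papyan et al., 2017). Bois, Tervil & Oudre (2024) base an anomaly detector on this model. Each atom draws a loop through the origin of the delay embedding, and frequent atoms should give loops that are born early in the DTM Rips filtration. Their analysis assumes that atoms do not overlap and that the pauses between them are longer than the window (their Assumptions 1 and 4).

We ask what the barcode becomes when a window can contain several atoms. It is not clear that the loops survive. The windows no longer lie on a fixed curve, since every visible atom has its own position. A frequent atom need not produce a frequent window, since its neighbors change at each occurrence. Finally, the atoms cut by the ends of the window cannot be stably identified.

Barcodes of delay embeddings have mainly been studied for periodic signals (Perea & Harer, 2015), quasiperiodic signals (Gakhar & Perea, 2021) and flows on a given manifold (Xu et al., 2018). In these cases the dimension of the underlying space does not grow with the window. For DTM filtrations, stability theorems (Chazal et al., 2011; Buchet et al., 2016; Anai et al., 2020) compare the barcodes of nearby measures. The main theorem of Bois et al. is of this kind: it compares two filtrations without computing either barcode.

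Our topological tool is *scanning*, which magnifies a configuration of particles around a point (Segal, 1973; McDuff, 1975). Its relation to polyhedral products, for particles with prescribed collisions, is known (Dobrinskaya, 2009; Beben & Grbić, 2017). If the activation times were observed, Theorem 1 below would be an instance of these ideas. The new work is to scan windows and nearby points while controlling both distance and probability, uniformly in the window length.

**Contributions.** Let $K$ be the simplicial complex of sets of atoms that can be activated simultaneously.

- We show that all windows of length at least three times that of the longest atom give the same homotopy type. Its $j$-th Betti number is the number of faces of $K$ with $j$ vertices (Theorem 1).
- We compute the early barcode (Theorem 2). Let $\lambda_i$ be the rates of the atoms, $m$ the DTM parameter, and $\pi_w$ the probability that a window of length $w$ is silent. If $m\le\pi_w$, the face $S$ gives a long bar born, up to a constant factor, at
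$$\Big(\frac{m}{\pi_w\prod_{i\in S}\lambda_i}\Big)^{1/|S|}$$
whenever this number is small. There are no other long early bars. If $m\gg\pi_w$, there are no early bars at all.
- We prove the same result for a single finite time series (Theorem 3), whose point cloud need not approximate the set of possible windows.

Section 2 gives the model, Section 3 constructs the deformation and proves Theorem 1, and Section 4 studies the barcode. Sections 2.2 and 4.1 contain known material.

## 2 Background and problem formulation

### 2.1 Model and problem

A *dictionary* consists of atoms $\zeta_1,\dots,\zeta_M\in C^1(\mathbb R)$, where $\zeta_i$ vanishes outside $[-l_i/2,l_i/2]$. Let $l=\max_i l_i$. An *activation* is a pair $a=(i_a,t_a)$ made of a type and a time. A *configuration* $c$ is a set of activations, and its signal is
$$\mathbf x_c=\sum_{(i,t)\in c}\zeta_i(\cdot-t).$$
We write $c_i$ for the set of times of type $i$ in $c$.

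**Definition 1** (Exclusion rule). *An exclusion rule is a finite family of multisets $F$ of at least two types, each with a length $L_F>0$. The family must contain all the pairs $\{i,i\}$. A configuration is admissible if, in each of its subsets whose types form some $F$, the first and last times differ by at least $L_F$. The coincidence complex $K$ is the family of sets of types that contain no $F$.*

We set $L=\max_F L_F$ and $\sigma=\min(l/4,\min_F L_F)$. In an admissible configuration, activations of the same type are at least $\sigma$ apart.

**Remark 1.**

- Disjoint supports correspond to $L_{\{i,j\}}=(l_i+l_j)/2$ for all $i,j$. Then $K$ consists of $M$ isolated vertices.
- Local sparsity, as in Papyan et al. (2017), allows at most $k$ activations in any interval of a given length. With a minimal delay between repetitions of an atom, it gives the complex of all sets of at most $k$ types.
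- If only the pairs $\{i,i\}$ are constrained, $K$ is a full simplex.

We need the signal to determine the activations in a stable way.

**Assumption 1.** *There is $A>0$ such that, for all admissible $c,c'$ and all $(i,t)\in c$,*
$$\min\big(\sigma,\operatorname{dist}(t,c'_i)\big)\le A\,\|\mathbf x_c-\mathbf x_{c'}\|_{L^2[t-l/2,\,t+l/2]}.$$

A generic dictionary satisfies this assumption for every rule (Section 4.4). From now on, a *constant* is a positive number that depends only on the dictionary and the rule. The constants $C$ and $R$ may change from line to line.

### 2.2 Topological data analysis background

Let $\mu$ be a compactly supported probability measure on a Hilbert space, and let $0<m<1$. Its DTM is defined by
$$d_{\mu,m}(y)^2=\frac1m\int_0^m\delta_{\mu,v}(y)^2\,dv,\qquad \delta_{\mu,v}(y)=\inf\{r>0:\mu(\bar B(y,r))>v\}.$$
Both functions are 1-Lipschitz and at least equal to the distance to the support. The definition gives
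$$\mu(\bar B(y,r))\ge m\ \Rightarrow\ d_{\mu,m}(y)\le r,\qquad d_{\mu,m}(y)<\alpha\ \Rightarrow\ \mu(\bar B(y,2\alpha))\ge m/2.\tag{1}$$

Let $Y$ be compact and $f\ge0$ be 1-Lipschitz. The complex $\mathsf{Rips}[Y,f]_\alpha$ consists of the finite subsets of $Y$ in which all pairs, including $x=x'$, satisfy
$$\|x-x'\|+f(x)+f(x')\le2\alpha .$$
With $f=d_{\mu,m}$, this is the filtration of Anai et al. (2020) with $p=1$, which Bois et al. use. Homology is taken over any field. The resulting modules are q-tame, by approximation of $Y$ with finite nets (Chazal et al., 2014).

We identify the circle with $\mathbb R\cup\{\infty\}$. A point $\theta$ of the $M$-torus is then a configuration with at most one activation of each type, where $\theta_i=\infty$ means that type $i$ is absent. Let $\operatorname{supp}\theta=\{i:\theta_i\ne\infty\}$ and
$$T_K=\{\theta:\operatorname{supp}\theta\in K\}.$$
Every $\theta\in T_K$ is admissible. The space $T_K$ has one $j$-cell for each face of $K$ with $j$ vertices, and its cellular differential is zero. These faces thus form a basis of $H_j(T_K)$, compatibly with inclusions of complexes.

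### 2.3 Delay embeddings

Fix a window length $w\ge3l$. We first use continuous windows, which are elements of $\mathcal H=L^2[-w/2,w/2]$, extended by zero when needed. Sampled windows in $\mathbb R^d$ are treated in Section 4.3. Let $P$ denote restriction to $[-w/2,w/2]$, and set
$$X(c)=P\mathbf x_c,\qquad W=\{X(c):c\text{ admissible}\}.$$
We will use the intervals
$$I=\big[-\tfrac{w+l}2,\tfrac{w+l}2\big]\ \supset\ J=\big[-\tfrac{w-l}2,\tfrac{w-l}2\big]\ \supset\ [-l,l].$$
Activations outside $I$ are invisible, and those in $J$ are entirely visible. The set $W$ is compact, because admissibility is a closed condition that bounds the number of activations in $I$.

## 3 Method

### 3.1 Motivation

We want to deform a window by moving its atoms away from the center until only a face of $K$ remains. Doing so atom by atom would require identifying the atoms at the boundary. Instead, we cut the window at its center and slide the two halves outward, which never increases distances. We then repair the atoms near the cut. Only a bounded number of atoms have to be identified, whatever the value of $w$.

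### 3.2 Decoding the center of a window

Let $R_0=\min(\sigma/24,1/4)/A$ and $U=\{y\in\mathcal H:\operatorname{dist}(y,W)<R_0\}$. A *lift* of $y\in U$ is an admissible $c$ with $\|y-X(c)\|<R_0$. Let $c,c'$ be two lifts of $y$. By Assumption 1, each $(i,t)\in c$ with $t\in J$ has a unique *partner* $(i,t')\in c'$ such that
$$|t'-t|\le A\|X(c)-X(c')\|\le\sigma/12.\tag{2}$$

Given a lift $c$ and $a=(i,t)\in c$ with $|t|\le l$, define the decoded time
$$\hat t_a=\inf\big\{t'+2A\|y-X(c')\|:\ c'\text{ admissible},\ (i,t')\in c',\ |t'-t|\le\sigma/4\big\}.$$
This is a local form of the extension formula of McShane (1934). For $|t|>l$, set $\hat t_a=t$.

**Lemma 1.** *Let $r=\|y-X(c)\|$. Then $|\hat t_a-t_a|\le2Ar\le\sigma/12$. For fixed $c$, the time $\hat t_a$ is continuous in $y$. Two partners in $[-l,l]$ have the same decoded time.*

*Proof.* Let $(c',t')$ be a competitor in the infimum, and let $r'=\|y-X(c')\|$. The time $t'$ is the point of $c'_i$ nearest to $t$, so $|t'-t|\le A(r+r')$. The value of this competitor is thus at least $t-Ar+Ar'$, while $(c,t)$ has value $t+2Ar$. This proves the bound.

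It also shows that only competitors with $r'\le3r$ matter, and these satisfy $|t'-t|\le4Ar\le\sigma/6$. By (2), they are also competitors for a partner of $a$. By symmetry, the two infima agree. Finally, an infimum of $2A$-Lipschitz functions of $y$ is continuous. $\square$

### 3.3 Stretching a window

A *stretch* is a continuous nondecreasing function $u:\mathbb R\to\mathbb R$ that takes a single value $u_-\le0$ on $(-\infty,-\sigma]$ and a single value $u_+\ge0$ on $[\sigma,\infty)$. Stretches form a convex set, which we equip with the uniform norm. For a lift $c$ of $y$, let
$$c^u=\{(i_a,\ t_a+u(\hat t_a)):a\in c\}.$$
This configuration is admissible. Indeed, if $t_b-t_a\ge\sigma$, then $\hat t_b>\hat t_a$, so the gap between $a$ and $b$ does not decrease.

The cutting operator is
$$G_u\phi=(\phi\mathbf 1_{(-\infty,0)})(\cdot-u_-)+(\phi\mathbf 1_{(0,\infty)})(\cdot-u_+).$$
It preserves the $L^2(\mathbb R)$ norm, and $PG_u\phi$ depends only on $P\phi$. We define
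$$\Psi(y,u)=PG_uy+\sum_{a\in c,\ |t_a|\le l}P\Big[\zeta_{i_a}\big(\cdot-\hat t_a-u(\hat t_a)\big)-G_u\big(\zeta_{i_a}(\cdot-\hat t_a)\big)\Big].\tag{3}$$

**Proposition 1.** *The map $\Psi$ is independent of the lift, is continuous in $(y,u)$, and satisfies $\Psi(y,0)=y$. There is a constant $C_1$ such that, for every lift $c$ and every stretch $u$,*
$$\|\Psi(y,u)-X(c^u)\|\le C_1\|y-X(c)\|.$$

*Proof.* The bracket in (3) vanishes when $|\hat t_a|\ge l/2$, because the atom then lies on one side of the cut and $u(\hat t_a)=u_\pm$. Every other activation has its partner in $[-l,l]$, with the same decoded time. So (3) does not depend on $c$. Continuity follows because a lift of $y$ is also a lift of all nearby points.

Activations with $|t_a|>l$ are moved correctly by $G_u$. Hence
$$X(c^u)=PG_uX(c)+\sum_{a\in c,\ |t_a|\le l}P\Big[\zeta_{i_a}\big(\cdot-t_a-u(\hat t_a)\big)-G_u\big(\zeta_{i_a}(\cdot-t_a)\big)\Big].$$
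This sum has at most $N=M(2l/\sigma+1)$ terms. Each differs from the corresponding term of (3) by at most $2\|\zeta'_{i_a}\|_2|\hat t_a-t_a|$. By Lemma 1, we can take $C_1=1+4AN\max_i\|\zeta_i'\|_2$. $\square$

The slope of $u$ does not enter this estimate, because both sums use the same displacement $u(\hat t_a)$.

### 3.4 Scanning

Let $u_0(t)=2w\max(-1,\min(1,8t/\sigma))$. Choose an increasing homeomorphism $h:(-\sigma/4,\sigma/4)\to\mathbb R$ with $h(t)=t+u_0(t)$ for $|t|\le\sigma/8$, and set $h=\infty$ elsewhere. Then $h$ is a map of degree one from the circle to itself, and it fixes $\infty$.

Let $c$ be a lift of $y\in U$. The activations with $|\hat t_a|<\sigma/4$ lie in $[-\sigma/3,\sigma/3]$, so their types are distinct and form a face of $K$. Let $g(y)\in T_K$ be the configuration of the corresponding pairs $(i_a,h(\hat t_a))$. By Lemma 1, the map $g:U\to T_K$ is well defined and continuous. In the other direction, we have the continuous map $X:T_K\to W$.

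**Proposition 2.** *The map $g\circ X$ is homotopic to the identity of $T_K$, by a homotopy that preserves $T_{K'}$ for every subcomplex $K'\subset K$. Moreover,*
$$\|\Psi(y,u_0)-X(g(y))\|\le2C_1\operatorname{dist}(y,W)\qquad(y\in U).$$

*Proof.* Decoding is exact on $W$, so $g(X(\theta))=(h(\theta_i))_i$. Apply in each coordinate a homotopy from $h$ to the identity that fixes $\infty$.

For the inequality, take a nearest lift $c$, at distance $r$ from $y$. Activations with $|\hat t_a|\ge\sigma/8$ contribute neither to $X(c^{u_0})$ nor to $X(g(y))$. The times of the others in these two configurations differ by at most $2Ar$. Thus $\|X(c^{u_0})-X(g(y))\|\le C_1r$, and Proposition 1 concludes. $\square$

**Theorem 1.** *Under Assumption 1, the set $W$ is homotopy equivalent to $T_K$ for every $w\ge3l$.*

*Proof.* For $y\in W$, the path $s\mapsto\Psi(y,su_0)$ stays in $W$ by Proposition 1. By Proposition 2, it joins $y$ to $X(g(y))$, and $g\circ X$ is also homotopic to the identity. $\square$

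For disjoint supports, $W$ therefore has the homotopy type of a bouquet of $M$ circles, however many atoms fit in a window. For local sparsity $k$, it has that of the $k$-skeleton of the $M$-torus.

## 4 Theoretical study

### 4.1 Existing results on interleavings

We use two published results.

- **Nerve theorem** (Bauer et al., 2023, Theorem 5.9). A union of open balls in $\mathcal H$ and the nerve of this cover have isomorphic homology, naturally with respect to enlarging the balls and adding new ones.
- **Algebraic stability** (Chazal et al., 2016), in the variable $\log\alpha$. Suppose that two q-tame modules indexed by $\alpha>0$ are interleaved by maps from index $\alpha$ to index $\Lambda\alpha$. Then their bars can be partially matched so that matched endpoints agree within a factor $\Lambda$, and every unmatched bar has a ratio of death to birth at most $\Lambda^2$.

Call two filtrations *comparable* if there are constants $R,\Lambda$ such that their homology modules, set to zero for $\alpha\ge R$, are interleaved in this way. This relation is transitive. The next lemma is a simple version of the approximation results of Buchet et al. (2016).

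**Lemma 2.** *If $\mu$ is carried by a compact set $Y\subset\mathcal H$ and $f=d_{\mu,m}$, then $\mathsf{Rips}[Y,f]$ is comparable to the filtration $\{f<\alpha\}$ of $\mathcal H$.*

*Proof.* Let $O_\alpha$ and $\mathcal N_\alpha$ be the union and the nerve of the open balls $B(x,\alpha)$ with $x\in Y$ and $f(x)<\alpha$. Then $\mathcal N_\alpha\subset\mathsf{Rips}_{2\alpha}$ and $\mathsf{Rips}_\alpha\subset\mathcal N_{3\alpha}$. Since $f$ is 1-Lipschitz and $f\ge\operatorname{dist}(\cdot,Y)$, we also have $O_\alpha\subset\{f<2\alpha\}$ and $\{f<\alpha\}\subset O_{2\alpha}$. Apply the nerve theorem. $\square$

### 4.2 The barcode of the DTM filtration

#### 4.2.1 Random activations and the measure on windows

Fix rates $\lambda_1,\dots,\lambda_M\in(0,1]$. The upper bound only fixes the unit of time.

**Assumption 2.** *The activations form a stationary random admissible configuration. Given the activations outside any bounded interval, those inside are distributed as independent Poisson processes of rates $\lambda_i$, conditioned on the whole configuration being admissible.*

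This is a hard-core Gibbs process; see Dereudre (2019) for background. For disjoint supports, it describes atoms of independent types separated by exponential pauses. Let $\mu$ be the law of $X(c)$, and let $\pi_w$ be the probability that $I$ contains no activation. Then $\mu(\{0\})\ge\pi_w$.

Let $\lambda$ be the measure on activations that equals $\lambda_i\,dt$ on type $i$. Let $\nu=\sum_{k\ge0}\lambda^{\otimes k}/k!$ be the associated measure on finite configurations. The configurations contained in a set $E$ have total mass $e^{\lambda(E)}$, and $\nu$ is a product measure over disjoint sets. Let $I^+$ be $I$ enlarged by $L$ on each side.

**Lemma 3.** *Let $C_0=e^{4LM}$. The activations in $I$ have a density with respect to $\nu$, and also a conditional density given the activations outside $I^+$. On admissible configurations, these two densities and $\pi_w$ are within a factor $C_0$ of each other.*

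*Proof.* Let $Z$ be the $\nu$-measure of the admissible configurations in $I$. The conditional density at such a configuration is proportional to the measure of its admissible completions in $I^+\setminus I$. The empty completion is always admissible, so this measure lies in $[1,e^{2LM}]$. The conditional density thus lies in $[e^{-2LM}/Z,\ e^{2LM}/Z]$. By averaging, so does the unconditional density, whose value at the empty configuration is $\pi_w$. $\square$

#### 4.2.2 Theorem statement

For a nonempty face $S\in K$, set
$$\kappa=\frac m{\pi_w},\qquad b_S=\Big(\frac{\kappa}{\prod_{i\in S}\lambda_i}\Big)^{1/|S|}.$$

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $C,R$, independent of $w\ge3l$, of $m$, of the rates and of the field, for which $\mathsf{Rips}[W,d_{\mu,m}]$ has the following properties.*

1. *Let $\kappa\le1$ and $j\ge1$. To each face $S\in K$ with $j$ vertices and $b_S<R$, one can assign its own bar of degree $j$, with*
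$$b_S/C\le\text{birth}\le Cb_S,\qquad\text{death}\ge R.$$
*Every other bar of degree $j$ that is born at some $b<R/C$ dies no later than $Cb$.*
2. *If $\kappa\ge C$, the filtration is empty for $\alpha<R$.*

**Remark 2** (Rare atoms). The bar of atom $i$ is born at about $\kappa/\lambda_i$. Suppose that normal atoms have rates at least $\lambda_{\mathbf n}$, that abnormal atoms have rates below $\lambda_{\mathbf n}/C^2$, and that $\kappa<\min(1,R\lambda_{\mathbf n}/C^2)$. Then the bars of degree one that are born by $C\kappa/\lambda_{\mathbf n}$ and last until $R$ are exactly those of the normal atoms. A birth date threshold, as used by Bois et al., thus separates the two groups even with overlaps and long windows.

**Remark 3** (Critical window length). Let $\bar\lambda=\sum_i\lambda_i$. In the proof of Lemma 3,
$$(1+\bar\lambda L)^{\lfloor w/2L\rfloor}\le Z\le e^{\bar\lambda(w+l)},$$
where the lower bound comes from placing at most one activation in every other interval of length $L$. For small $m$, the passage from case 1 to case 2 therefore occurs at $w$ of order $\log(1/m)/\bar\lambda$.

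The proof has three steps.

- **Mass step:** stretching loses at most a constant factor of the mass of a ball (Proposition 3).
- **DTM step:** this loss is recovered by enlarging the ball by a constant factor (Proposition 4).
- **Birth step:** the maps $g$ and $X$ respect the predicted birth dates (Proposition 5).

#### 4.2.3 Mass step

**Proposition 3.** *There is a constant $C_2\ge1$ such that, for $y\in U$, $0<r<R_0$ and every stretch $u$,*
$$\mu(\bar B(y,r))\le C_2\,\pi_w\prod_{i\in\operatorname{supp}g(y)}(4Ar\lambda_i),\tag{4}$$
$$\mu\big(\bar B(\Psi(y,u),C_1r)\big)\ge\mu(\bar B(y,r))/C_2.\tag{5}$$

*Proof.* Let $\mathcal A$ be the set of admissible configurations $c$ in $I$ with $\|y-X(c)\|\le r$. We may assume that it contains some $c_0$. For each $a\in c_0$ with $t_a\in J$, let
$$E_a=\{i_a\}\times[t_a-2Ar,\ t_a+2Ar].$$
These sets are disjoint, and $\lambda(E_a)=4Ar\lambda_{i_a}\le1$. Let $E_\partial$ be the set of activations in $I$ that satisfy $|t|\ge(w-l)/2-\sigma$ and lie in no $E_a$. Then $\lambda(E_\partial)\le2M(l+\sigma)$.

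Apply (2) in both directions. Each $c\in\mathcal A$ has exactly one point in each $E_a$, and its remaining points lie in $E_\partial$. Therefore
$$\nu(\mathcal A)\le e^{\lambda(E_\partial)}\prod_a\lambda(E_a).$$
Keeping only the factors of the activations that define $g(y)$, and using Lemma 3, gives (4).

For (5), consider the map $c\mapsto c^u$ on $\mathcal A$. Activations with $|t|\ge l/2$ move by $u_\pm$, according to their side. Together with Lemma 1, this shows that the point of $c$ in $E_a$ moves by $u(\hat t_a)$, whatever $c$ is. Hence $c^u=\Phi(c)$ for a single piecewise translation $\Phi$ of $E=E_\partial\cup\bigcup_aE_a$. For each type, its displacement is nondecreasing in time. So $\Phi$ is injective and preserves $\lambda$, and the induced map on configurations preserves $\nu$.

It remains to account for the activations that leave $I$. Let $E_{\rm in}$ be the part of $E$ that $\Phi$ sends into $I$, let $E_{\rm out}=E\setminus E_{\rm in}$, and split $c=c_{\rm in}\cup c_{\rm out}$ accordingly. Once $c_{\rm in}$ is fixed, the number of points of $c_{\rm out}$ in each $E_a$ is determined, and equals 0 or 1. Since $\lambda(E_a)\le1$,
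$$\nu\{c_{\rm out}:c_{\rm in}\cup c_{\rm out}\in\mathcal A\}\le e^{\lambda(E_\partial)}.$$
Let $\mathcal A'$ be the set of $c_{\rm in}$ for which the left side is positive. Fubini's theorem gives
$$\nu(\Phi(\mathcal A'))=\nu(\mathcal A')\ge e^{-\lambda(E_\partial)}\nu(\mathcal A).$$
Each element of $\Phi(\mathcal A')$ is the restriction to $I$ of some $c^u$ with $c\in\mathcal A$. It is admissible, and its window lies in $\bar B(\Psi(y,u),C_1r)$ by Proposition 1. Lemma 3 now gives (5). $\square$

#### 4.2.4 DTM step

**Proposition 4.** *For each $\beta\ge1$ there is $C_\beta$, depending only on $\beta$, the dictionary and the rule, with the following property. If $m\le m'\le\min(\beta m,\pi_w)$ and $d_{\mu,m}(y)<R_0/2$, then every stretch $u$ satisfies*
$$d_{\mu,m'}(\Psi(y,u))\le C_\beta\,d_{\mu,m}(y).$$

*Proof.* Take $d_{\mu,m}(y)<\alpha<R_0/2$ and let $\rho=2C_1\alpha$. By (1) and (5), the ball $\bar B(\Psi(y,u'),\rho)$ has mass at least $m/(2C_2)$ for every stretch $u'$.

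Choose a nearest lift $c$. Only finitely many decoded times lie in $[-\sigma,\sigma]$, so some stretch $u^*$ takes the value $-2w$ or $2w$ at every decoded time. Then $X(c^{u^*})=0$, so $\|\Psi(y,u^*)\|\le\rho$. Consider the continuous path
$$z_s=\Psi(y,(1-s)u+su^*),\qquad0\le s\le1,$$
and set $k=\lceil2\beta C_2\rceil$ and $B=\bar B(z_0,(3k+1)\rho)$.

If $\|z_1-z_0\|\le3k\rho$, then $0\in B$ and $\mu(B)\ge\pi_w\ge m'$. Otherwise, the path has points at distances $3\rho,6\rho,\dots,3k\rho$ from $z_0$. The closed balls of radius $\rho$ around them are disjoint and contained in $B$, so $\mu(B)\ge km/(2C_2)\ge m'$.

In both cases, (1) gives $d_{\mu,m'}(z_0)\le2(3k+1)C_1\alpha$. Let $\alpha$ decrease to $d_{\mu,m}(y)$. $\square$

#### 4.2.5 Birth step

Write $f=d_{\mu,m}$. For $\kappa\le1$ and $0<\alpha\le1$, let
$$K_\alpha=\Big\{S\in K:\prod_{i\in S}(\lambda_i\alpha)\ge\kappa\Big\}.$$
Since $\lambda_i\alpha\le1$, this is a subcomplex of $K$ that contains the empty face. A nonempty face $S$ enters it at $\alpha=b_S$.

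**Proposition 5.** *There are constants $C,R$ such that, for $\kappa\le1$ and $\alpha\le R$,*
$$g(\{f<\alpha\})\subset T_{K_{C\alpha}},\qquad X(T_{K_\alpha})\subset\{f<C\alpha\}.$$

*Proof.* Let $f(y)<\alpha<R_0/2$ and $S=\operatorname{supp}g(y)$. By (1) and (4),
$$\kappa\le2C_2\prod_{i\in S}(8A\alpha\lambda_i).\tag{6}$$
If $S$ is nonempty, this gives $b_S\le16AC_2\alpha$. The first inclusion follows.

Now let $\theta\in T_{K_\alpha}$ and $S=\{i:\theta_i\in I\}$, which belongs to $K_\alpha$. If $S$ is empty, then $X(\theta)=0$, and $f(0)=0$ because $\pi_w\ge m$.

Otherwise, consider the configurations in $I$ made of one activation of each type $i\in S$, placed within $C_0\alpha$ of $\theta_i$. They are all admissible. When $C_0\alpha\le l$, Lemma 3 shows that their probability is at least
$$\frac{\pi_w}{C_0}\prod_{i\in S}(C_0\alpha\lambda_i)\ge\pi_w\kappa=m.$$
Their windows are within $MC_0\alpha\max_i\|\zeta'_i\|_2$ of $X(\theta)$, and (1) gives the second inclusion. $\square$

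*Proof of Theorem 2.* Inequality (6) holds for every $\kappa$, and each factor of its product is at most 1. So if $\kappa>2C_2$, then $f\ge R_0/2$ everywhere. This proves case 2.

Let $\kappa\le1$. The maps in Proposition 5 do not depend on $\alpha$, so they commute with inclusions. By Proposition 2, $g\circ X$ is homotopic to the inclusion. For the other composite, join $y$ to $\Psi(y,u_0)$ by the path $\Psi(y,su_0)$, and then to $X(g(y))$ by a segment. If $f(y)<\alpha\le R$, this homotopy stays in $\{f<C\alpha\}$. For the first part this is Proposition 4 with $\beta=1$. For the segment it follows from Proposition 2, since $f$ is 1-Lipschitz and $\operatorname{dist}(y,W)<\alpha$.

Thus $\{f<\alpha\}$ is comparable to $T_{K_\alpha}$, and so is the Rips filtration by Lemma 2. Let $R_1,\Lambda$ be the constants of this last comparison. In degree $j$, the truncated barcode of $T_{K_\alpha}$ consists of the bars $[b_S,R_1)$ with $|S|=j$ and $b_S<R_1$.

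Apply algebraic stability. A bar with $b_S<R_1/\Lambda^2$ must be matched to a Rips bar, which is born within a factor $\Lambda$ of $b_S$ and dies no earlier than $R_1/\Lambda$. Any other Rips bar born at $b<R_1/\Lambda^3$ is unmatched. Its truncated death is at most $\Lambda^2b<R_1$, and is therefore its true death. Taking $R\le R_1/\Lambda^2$ and $C\ge\Lambda^2$ proves case 1. $\square$

### 4.3 Finite time series

We now observe one realization, $\hat{\mathbf y}[k]=\mathbf x_c(k\Delta)+\varepsilon_k$, with $|\varepsilon_k|\le\eta$. Let $\hat Y\subset\mathbb R^d$ consist of $n\ge2$ consecutive delay vectors
$$(\hat{\mathbf y}[k],\ \hat{\mathbf y}[k+\hat\tau],\ \dots,\ \hat{\mathbf y}[k+(d-1)\hat\tau]).$$
Put $\tau=\hat\tau\Delta$ and $w=d\tau\ge3l$, and multiply the Euclidean norm by $\sqrt\tau$. Let $Y_k\in W$ be the noiseless window of $\mathbf x_c$ on $[k\Delta,k\Delta+w]$, recentered at 0. Let $f_n$ be the DTM of the empirical measure of $Y_1,\dots,Y_n$ with $q$ neighbors, so that $m=q/n$. Then $\kappa=q/(n\pi_w)$ is the ratio of $q$ to the expected number of silent windows.

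**Theorem 3.** *Under Assumptions 1 and 2, there are constants $C,R$ such that the following holds when $C\,d\hat\tau\log n\le q<n$. With probability at least $1-1/n$, both cases of Theorem 2 hold for $\mathsf{Rips}[\{Y_k\},f_n]$, with the condition $\kappa\le1$ replaced by $\kappa\le1/C$. Moreover, the DTM Rips diagrams of $\hat Y$ with $q$ neighbors are always within bottleneck distance $3\sqrt w\,(\eta+C\tau)$ of the diagrams of this filtration.*

*Proof.* **Counting windows.** Let $D=\lceil(w+l+2L)/\Delta\rceil$, which is at most a constant times $d\hat\tau$. We may thus assume $q\ge24D\log n$.

Let $B\subset\mathcal H$ be a Borel set, and let $N_B$ be the number of indices $k$ with $Y_k\in B$. Condition on any windows whose indices differ from $k$ by at least $D$. By Lemma 3, the probability that $Y_k\in B$ then lies between $\mu(B)/C_0$ and $C_0\mu(B)$. We condition successively within each residue class modulo $D$, and apply Hölder's inequality across the classes, as in Janson (2004). This gives
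$$\mathbb E\,e^{N_B/D}\le e^{2C_0n\mu(B)/D},\qquad\mathbb E\,e^{-N_B/D}\le e^{-n\mu(B)/(2C_0D)}.$$
Set $v_-=m/(16C_0)$ and $v_+=4C_0m$. Markov's inequality yields
$$\mu(B)\le v_-\ \Rightarrow\ \mathbb P(N_B\ge q/4)\le e^{-q/(8D)},\tag{7}$$
$$\mu(B)\ge v_+\ \Rightarrow\ \mathbb P(N_B<q)\le e^{-q/D}.\tag{8}$$
The bound (7) also holds conditionally on $Y_k$, if only indices at distance at least $D$ from $k$ are counted.

**Lower bound on $f_n$.** Apply this to the open ball $B(Y_k,\delta_{\mu,v_-}(Y_k))$, whose mass is at most $v_-$. Fewer than $2D\le q/4$ indices were left out. So, except with probability $ne^{-q/(8D)}$, each of these $n$ balls contains fewer than $q/2$ sample points. Then $d_{\mu,v_-}(Y_k)\le\delta_{\mu,v_-}(Y_k)\le2f_n(Y_k)$ for all $k$. Comparing a point with its nearest sample point gives
$$d_{\mu,v_-}\le5f_n\quad\text{on }\mathcal H.\tag{9}$$
Case 2 follows, since $d_{\mu,v_-}\ge R_0/2$ when $v_->2C_2\pi_w$.

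**Upper bound on $f_n$.** Suppose that $2v_+\le\pi_w$. For $\epsilon>0$, let $r(x)=\delta_{\mu,v_+}(x)+\epsilon$. Successively choose $x_j$ minimizing $r$ on the compact set
$$\{x\in W:\|x-x_i\|\ge3r(x)\text{ for all }i<j\}.$$
The balls $\bar B(x_j,r(x_j))$ are disjoint and have mass at least $v_+$, so the process stops after at most $1/v_+\le n$ steps.

For $x\in W$, take the first $j$ with $\|x-x_j\|<3r(x)$. Then $r(x_j)\le r(x)$, so $\bar B(x,4r(x))$ contains the $j$-th ball. By (8), $f_n\le4r$ on $W$, except with probability $ne^{-q/D}$. Let $\epsilon$ decrease to 0, use $\delta_{\mu,v_+}\le\sqrt2\,d_{\mu,2v_+}$, and compare a point with its nearest point in $W$. With the same probability, we get
$$f_n\le13\,d_{\mu,2v_+}\quad\text{on }\mathcal H.\tag{10}$$

**Comparison of the filtrations.** The total failure probability is at most $2n\cdot n^{-3}\le1/n$. Apply Proposition 4 with $u=0$ to the pairs of parameters $(v_-,m)$ and $(m,2v_+)$. With (9) and (10), it shows that $f_n$ and $d_{\mu,m}$ are within a constant factor of each other wherever one of them is below a constant. Their sublevel filtrations are thus comparable. By Lemma 2, $\mathsf{Rips}[\{Y_k\},f_n]$ is comparable to $T_{K_\alpha}$, and case 1 follows as before.

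**Sampling and noise.** Identify a vector of $\mathbb R^d$ with a step function whose steps have length $\tau$. This is an isometry into $\mathcal H$. Admissible signals are $C$-Lipschitz, so the $k$-th delay vector is within $\xi=\sqrt w(\eta+C\tau)$ of $Y_k$. Distances between corresponding points, and their DTM values, change by at most $2\xi$. All filtration values therefore change by at most $3\xi$, which bounds the bottleneck distance. $\square$

**Remark 4.** By placing or omitting $\zeta_1$ in slots of length $l+L$, one finds $2^{\lfloor w/(l+L)\rfloor}$ points of $W$ at mutual distances at least $\|\zeta_1\|_2$. Approximating $W$ closely in Hausdorff distance thus requires exponentially many windows. When $\bar\lambda w$ is bounded, Theorem 3 only requires $n/\log n$ to be a large multiple of the number of samples in a window.

### 4.4 Genericity of Assumption 1

**Proposition 6.** *Fix the lengths $l_i$. In the $C^1$ topology, there is a dense $G_\delta$ set of dictionaries that satisfy Assumption 1 for every exclusion rule.*

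*Proof.* Consider the following property.

**(G)** For any finite family of distinct activations $(i_k,t_k)$ with $|t_k|<l_{i_k}/2$, the functions $\zeta_{i_k}(\cdot-t_k)$ and $\zeta'_{i_k}(\cdot-t_k)$ are linearly independent on every neighborhood of 0.

For an integer $s$, restrict (G) to the neighborhood $[-1/s,1/s]$ and to families of at most $s$ activations, with $|t_k|\le l_{i_k}/2-1/s$ and with times of the same type at least $1/s$ apart. By compactness, this is an open condition. So (G) defines a $G_\delta$ set.

For density, take on $[-l_i/2,l_i/2]$
$$\zeta_i(t)=\big(l_i^2/4-t^2\big)^2\Big(Q_i(t)+\frac{\epsilon}{t^2+i^2}\Big),$$
where $i$ is the type, $Q_i$ is a polynomial and $\epsilon\ne0$. Such dictionaries are dense: first approximate each atom by a smooth function supported in the open interval, then divide by the prefactor and use Weierstrass approximation in $C^1$.

For these dictionaries, a linear relation near 0 is an identity between rational functions. Only the two functions of index $k$ have a pole at $t_k+i_k\sqrt{-1}$, and these poles have orders one and two. Hence all coefficients vanish, and (G) holds.

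Now assume (G), and suppose that Assumption 1 fails. After translating, we find a type $i$ and admissible configurations $c_n\ni(i,0)$ and $c'_n$ with
$$\min\big(\sigma,\operatorname{dist}(0,(c'_n)_i)\big)>n\,e_n,\qquad e_n=\|\mathbf x_{c_n}-\mathbf x_{c'_n}\|_{L^2[-l/2,l/2]}.$$
Discard the activations outside $[-l,l]$. Along a subsequence, $c_n$ and $c_n'$ converge to admissible configurations $c$ and $c'$. Choose a nontrivial closed interval $V\subset(-l_i/2,l_i/2)$ that contains none of the points $t_a\pm l_{i_a}/2$, for $a\in c\cup c'$.

Since $e_n\to0$, we have $\mathbf x_c=\mathbf x_{c'}$ on $V$. By (G), the activations $(i_k,t_k)$ whose intervals cover $V$ are the same in $c$ and $c'$. One of them is $(i,0)$. Let $t_{n,k}$ and $t'_{n,k}$ be the corresponding times in $c_n$ and $c'_n$. Uniformly on $V$,
$$\mathbf x_{c_n}-\mathbf x_{c'_n}=\sum_k(t'_{n,k}-t_{n,k})\big(\zeta'_{i_k}(\cdot-t_k)+o(1)\big).$$
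By (G) again, there is $\gamma>0$ such that, for large $n$,
$$e_n\ge\gamma\max_k|t'_{n,k}-t_{n,k}|\ge\gamma\operatorname{dist}(0,(c'_n)_i).$$
This is a contradiction once $n>1/\gamma$. $\square$

## 5 Conclusion

In this model, putting several atoms in a window does not change the homotopy type of the delay embedding. There is still one loop per atom, and atoms that can coincide add tori. What limits the window length is the probability of silence: the early DTM barcode reflects the rates of the atoms as long as silent windows are sufficiently more numerous than the neighbors used in the DTM.

Our results do not describe the bars born after the scale $R$, and the constants depend on the conditioning of the dictionary. The proofs also need arbitrarily long pauses to be possible, which excludes nearly periodic signals. Finally, we have studied barcodes rather than anomaly scores. A normal window with several atoms can be far from every single-atom loop, so the scoring step of Bois et al. would need a separate analysis.
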